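# A short proof of Römisch's convergence rates in stochastic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Römisch estimated the change in the expectation of a function that is Lipschitz on bounded sets, under a moment condition of order $p>1$, in terms of the Prokhorov distance of the two measures. His proof rests on Strassen's coupling theorem and on a theorem of Engl and Wakolbinger. We prove the estimate, with a constant no larger than his, from the definition of the metric and Hölder's inequality. The method is to integrate one inequality between quantile functions. For linear programs with complete fixed recourse, a compact first-stage set and moments of order $2p$, it also gives his bound on optimal values with the best possible exponent $1-1/p$.

## 1. Introduction

We are concerned with stochastic programs whose optimal value is

$$\varphi(\mu):=\inf\Big\{\int_Z g(z,x)\,d\mu \;\Big|\; x\in X_0\Big\}. \tag{1.1}$$

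Here $X_0\subseteq\mathbb R^m$ is nonempty, and $\mu$ belongs to the set $\mathcal P(Z)$ of Borel probability measures on a separable metric space $(Z,d)$. In computations $\mu$ is replaced by discrete measures $\mu_n$, and one wants to bound the resulting error by the Prokhorov distance

$$\rho(\mu,\nu):=\inf\{\varepsilon>0\mid \mu(B)\le\nu(B^\varepsilon)+\varepsilon\ \text{ for all Borel } B\subseteq Z\}, \tag{1.2}$$

where $B^\varepsilon:=\{z\in Z\mid d(z,B)<\varepsilon\}$. This reduces to estimating $\int f\,d(\mu-\nu)$ for the functions $f=g(\cdot,x)$, which in general are neither bounded nor globally Lipschitz.

The main theorem of Römisch [8, Theorem 1] is such an estimate. Its proof first bounds the Prokhorov distance of the image measures under $f$ by a theorem of Engl and Wakolbinger [5]. It then couples these measures by Strassen's theorem [11] and estimates the coupled variables. One can instead couple $\mu$ and $\nu$ on $Z$ itself, as in [6, Theorem 2] for bounded spaces, but this still requires the Strassen–Dudley theorem [4], [11].

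In Section 2 we prove the theorem without any coupling or duality theorem and without comparing two metrics. We insert a single family of sets into (1.2), obtain an inequality between the quantiles of $f$ under $\mu$ and under $\nu$, and integrate it. In Section 3 we deduce the application to complete fixed recourse [8, Theorem 5], including the Lipschitz estimate whose proof is deferred in [8].

Several ingredients have predecessors. The cut-off radius $h$ below comes from [5], and the use of Hölder's inequality on a set of small measure from [8]. That quantiles shift in a controlled way over a Lévy neighbourhood is classical in robust statistics [7, Chapter 3]. For neighbourhoods defined through couplings, extremal quantiles are computed in [1] and extremal expectations in [2]. On the line, the Lévy inequality for distribution functions is integrated under a second moment bound in [3, Proposition A.1.2]. Nor do we claim the exponent $1-1/p$ as new: Römisch and Wakolbinger [9] obtained it in terms of the bounded Lipschitz metric, which is dominated by a multiple of $\rho$. Our contribution is the direct proof.

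## 2. Continuity of expectation functionals in the Prokhorov metric

Fix a point $0\in Z$ and write $|z|:=d(z,0)$. Let $L:\mathbb R_+\to\mathbb R_+$ be nondecreasing and right-continuous, and let $f:Z\to\mathbb R$ satisfy

$$|f(z)-f(\tilde z)|\le L(\max\{|z|,|\tilde z|\})\,d(z,\tilde z)\qquad(z,\tilde z\in Z). \tag{2.1}$$

As in [8], put

$$M_p(\mu):=\Big[\int_Z\big(L(|z|)\,|z|\big)^p\,d\mu\Big]^{1/p},\qquad h(\delta):=\inf\{K>0\mid\mu(|z|>K)\le\delta\}.$$

Note that $h(\delta)$ is finite for $\delta>0$.

The quantile function of $f$ under $\mu$ is $U(s):=\inf\{t\mid\mu(f\le t)\ge s\}$, $0<s<1$. Since distribution functions are right-continuous,

$$U(s)\le t\iff\mu(f\le t)\ge s. \tag{2.2}$$

Hence $U$ has the same distribution under Lebesgue measure on $(0,1)$ as $f$ has under $\mu$. In particular, the two have the same integral and the same $L^p$-norm.

**Theorem 1.** *Let $1<p<\infty$, let $f$ satisfy (2.1), and let $\mu\ne\nu$ in $\mathcal P(Z)$ be such that $M:=M_p(\mu)+M_p(\nu)$ is finite. Put $\rho:=\rho(\mu,\nu)$ and $\lambda:=L(h(\rho)+\rho)$. Then*

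$$\Big|\int_Z f\,d(\mu-\nu)\Big|\le\lambda\rho+M\,(2\rho)^{1-\frac1p} \tag{2.3}$$

*and*

$$\Big|\int_Z f\,d(\mu-\nu)\Big|\le(M+1)\,\big[\max\{2,\lambda\}\,\rho\big]^{1-\frac1p}. \tag{2.4}$$

Theorem 1 of [8] is (2.4) with $M$ replaced by $C=2|f(0)|+M\ge M$. For $\mu=\nu$ there is nothing to prove.

**Proof.** Subtracting a constant, we may assume $f(0)=0$, so that $|f(z)|\le L(|z|)\,|z|$. Let $U$ and $V$ be the quantile functions of $f$ under $\mu$ and $\nu$. Then $\|U\|_p+\|V\|_p\le M$. In particular, the left side of (2.3) is at most $M$, so for (2.3) we may assume $\rho<\frac12$.

Take $\varepsilon\in(\rho,\frac12)$ and $K>h(\rho)$, and put $\tau:=\varepsilon L(K+\varepsilon)$. For $2\varepsilon<s<1$ consider

$$B:=\{z\in Z\mid f(z)\le U(s),\ |z|\le K\}.$$

By (2.2) and the choice of $K$ we have $\mu(B)\ge s-\varepsilon$, so (1.2) gives $\nu(B^\varepsilon)\ge s-2\varepsilon$. Each point of $B^\varepsilon$ is within $\varepsilon$ of a point of $B$, and both points are within $K+\varepsilon$ of $0$. Thus $f\le U(s)+\tau$ on $B^\varepsilon$ by (2.1), and (2.2) for $V$ yields

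$$V(s-2\varepsilon)\le U(s)+\tau.$$

Integrate this over $2\varepsilon<s<1$, and apply Hölder's inequality on the two intervals that are left over:

$$\int_Z f\,d(\nu-\mu)=\int_0^1V-\int_0^1U\;\le\;\tau+\int_{1-2\varepsilon}^1V-\int_0^{2\varepsilon}U\;\le\;\tau+M\,(2\varepsilon)^{1-\frac1p}.$$

The same bound holds for $-f$. Letting $\varepsilon\downarrow\rho$ and $K\downarrow h(\rho)$ gives (2.3), because $L$ is right-continuous.

Finally, put $\alpha:=\max\{2,\lambda\}\,\rho$. If $\alpha\le1$, then (2.4) follows from (2.3), since $\lambda\rho\le\alpha\le\alpha^{1-1/p}$ and $2\rho\le\alpha$. If $\alpha>1$, it follows from the bound $M$ noted at the start. $\square$

For functions of quadratic growth we write

$$m_p(\mu):=\Big(\int_Z|z|^{2p}\,d\mu\Big)^{1/p}.$$

**Corollary 2.** *Let $f$ satisfy (2.1) with $L(t)=L_0\max\{1,t\}$, where $L_0>0$. If $m_p(\mu)$ and $m_p(\nu)$ are finite for some $1<p<\infty$, then*

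$$\Big|\int_Z f\,d(\mu-\nu)\Big|\le3L_0\big(2+m_p(\mu)+m_p(\nu)\big)\,\rho(\mu,\nu)^{1-\frac1p}. \tag{2.5}$$

**Proof.** We may assume $\mu\neq\nu$, so that $0<\rho\le1$. From $L(t)\,t\le L_0(1+t^2)$ we get $M\le L_0(2+m_p(\mu)+m_p(\nu))$. Markov's inequality gives $h(\rho)\le m_p(\mu)^{1/2}\rho^{-1/(2p)}$. Therefore

$$\lambda\rho\le L_0\,(1+h(\rho))\,\rho\le L_0\big(1+m_p(\mu)^{1/2}\big)\,\rho^{1-\frac1p}\le L_0\big(2+m_p(\mu)\big)\,\rho^{1-\frac1p}.$$

Insert these bounds in (2.3). $\square$

**Remark 3.** Corollary 3 and Theorem 5 of [8] have the smaller exponent $r(p)=(1-\frac1{2p})(1-\frac1p)$. The loss arises because in (2.4) the factor $\lambda$, which may grow as $\rho\to0$, stands inside the power $1-\frac1p$. In (2.3) it does not.

## 3. An application to linear programs with complete fixed recourse

Let $X_0\subseteq\mathbb R^m$ be nonempty and compact. Let $W$ be a $k\times\bar n$ matrix with *complete recourse*, meaning that for every $v\in\mathbb R^k$ the system $Wy=v$, $y\ge0$ is solvable. Call $a\in\mathbb R^{\bar n}$ *dual feasible* if $W^Tu\le a$ for some $u\in\mathbb R^k$. Set

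$$Z:=\{(a,b,c,A)\mid a\text{ dual feasible},\ b\in\mathbb R^k,\ c\in\mathbb R^m,\ A\in\mathbb R^{k\times m}\}.$$

This is a polyhedral cone. We give it the metric of any norm $\|\cdot\|$ on the ambient space, with the origin as base point. We consider (1.1) with

$$g(z,x):=c^Tx+\eta(a,b-Ax),\qquad\eta(a,v):=\inf\{a^Ty\mid Wy=v,\ y\ge0\}. \tag{3.1}$$

We use one standard fact from linear programming (see e.g. [10]). If the program defining $\eta(a,v)$ is feasible and bounded below, then it has a *basic* optimal solution, that is, one whose nonzero components correspond to linearly independent columns of $W$.

**Theorem 4.** *In this setting, let $\mu,\mu_n\in\mathcal P(Z)$, $n\in\mathbb N$, have finite moments of order $2p$ for some $1<p<\infty$. Then*

$$|\varphi(\mu)-\varphi(\mu_n)|\le C_0\Big(1+\Big(\int_Z\|z\|^{2p}\,d\mu_n\Big)^{\frac1p}\Big)\,\rho(\mu,\mu_n)^{1-\frac1p}\qquad(n\in\mathbb N), \tag{3.2}$$

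*where $C_0$ depends only on $\mu$, $p$ and the fixed data $W$, $X_0$, $\|\cdot\|$.*

Since $\rho\le1$ and $r(p)<1-\frac1p$, this contains [8, Theorem 5].

**Proof.** If $W^Tu\le a$, then the program defining $\eta(a,v)$ is bounded below by $u^Tv$, and it is feasible by complete recourse. Let $y(a,v)$ be a basic optimal solution. There are only finitely many sets of columns of $W$, so

$$\|y(a,v)\|_2\le\kappa\|v\|_2$$

with $\kappa$ depending only on $W$. For dual feasible $a,\tilde a$, the vector $y(\tilde a,\tilde v)+y(a,v-\tilde v)$ is feasible for the right-hand side $v$. Hence

$$\begin{aligned}\eta(a,v)-\eta(\tilde a,\tilde v)&\le(a-\tilde a)^Ty(\tilde a,\tilde v)+a^Ty(a,v-\tilde v)\\&\le\kappa\big(\|a-\tilde a\|_2\,\|\tilde v\|_2+\|a\|_2\,\|v-\tilde v\|_2\big).\end{aligned}$$

As $X_0$ is bounded, the linear maps $z\mapsto a$, $z\mapsto b-Ax$ and $z\mapsto c^Tx$ have operator norms at most some $\gamma$ independent of $x\in X_0$. Using the last inequality in both directions, we obtain

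$$|g(z,x)-g(\tilde z,x)|\le L_0\max\{1,\|z\|,\|\tilde z\|\}\,\|z-\tilde z\|\qquad(z,\tilde z\in Z,\ x\in X_0), \tag{3.3}$$

with $L_0:=\gamma+2\kappa\gamma^2$. Since $g(0,x)=0$, this shows that the optimal values are finite. Moreover,

$$|\varphi(\mu)-\varphi(\mu_n)|\le\sup_{x\in X_0}\Big|\int_Zg(z,x)\,d(\mu-\mu_n)\Big|.$$

Corollary 2 now gives (3.2) with $C_0=3L_0(2+m_p(\mu))$. $\square$

The Lipschitz estimate is stated in [8] without the $1$ in the maximum and for all $x\in\mathbb R^m$. The term $c^Tx$ makes both changes in (3.3) necessary, and it is also the reason why $C_0$ must depend on $X_0$.

**Corollary 5.** *In the same setting, let $m_p(\mu)<\infty$ for some $1<p<\infty$. Let $\mu_n$ arise from a finite Borel partition of $Z$ by moving the mass of each cell of positive measure to its conditional mean. Then*

$$|\varphi(\mu)-\varphi(\mu_n)|\le C_0\big(1+m_p(\mu)\big)\,\rho(\mu,\mu_n)^{1-\frac1p}.$$

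**Proof.** The conditional means lie in the closed convex set $Z$. As in [8, Corollary 6], Jensen's inequality gives $m_p(\mu_n)\le m_p(\mu)$, and Theorem 4 applies. $\square$

**Remark 6.** The exponent in Theorem 4 cannot be increased in general. Take $W=(1,-1)$, $X_0=\{0\}$ and $z_t:=((t,t),t,0,0)$ for $t>0$, so that $g(z_t,0)=t^2$. Let

$$\mu:=\delta_0,\qquad\mu_n:=\big(1-\tfrac1n\big)\delta_0+\tfrac1n\,\delta_{z_t}\quad\text{with } t=n^{1/(2p)}.$$

Then $m_p(\mu_n)=\|z_1\|^2$ does not depend on $n$, and $\rho(\mu,\mu_n)\le1/n$. On the other hand, $\varphi(\mu_n)-\varphi(\mu)=n^{-(1-1/p)}$.
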